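# The learning curve of Bayesian agents on sparse random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian agents who hold independent Gaussian signals and repeatedly announce their posterior means to their neighbors. On random graphs with bounded degrees and enough branching, we determine the posterior variance of almost every agent at every round, up to a constant factor beyond the diameter. On random $d$-regular graphs with $d\ge7$, the variance is within a factor $1+\varepsilon$ of optimal after $\log_{d-1}(n/\varepsilon)+O(1)$ rounds. The known bound from exact convergence is $O(n\log n)$. On irregular graphs, the variance stalls at an explicit suboptimal value.

## I. Introduction

Agents who learn from their neighbors receive the same information along several routes. Naive averaging counts it several times, which gives too much influence to well connected agents [1], [3]. Rational agents eventually remove this bias, but the time they need is hard to analyze once the network has cycles.

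We consider the Gaussian model of DeMarzo, Vayanos and Zwiebel [1] and of Mossel, Olsman and Tamuz [2]. With $n$ agents and diameter $D$, all estimates become optimal within $2nD$ rounds. On trees and distance-transitive graphs, $D$ rounds suffice. On random $d$-regular graphs, however, the simulations of [2] need about $n/d$ rounds.

This leaves open how fast rational agents learn on a typical sparse network. Every signal can reach every agent in $O(\log n)$ rounds. How good are the estimates at that time?

We answer this question for random graphs with given degrees, under a branching condition. Let $N_v(t)$ be the number of paths of length at most $t$ starting at $v$. We prove that the posterior variance of $v$ is

$$(1+o(1))\Big(\frac1{N_v(t)}+\frac\kappa n\Big)$$

until a constant factor past the diameter. The constant $\kappa\ge1$ is explicit, and it equals 1 exactly for regular graphs. Since the optimal variance is $1/n$, learning on regular graphs is essentially complete in diameter time. On irregular graphs, the loss at that time can be any large constant factor.

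Section II recalls the model and earlier results. Section III gives error bounds valid on any graph, and Section IV applies them to random graphs. Sections V and VI treat regular and irregular degrees.

## II. Related work

### A. Learning as a projection

Each node $v$ of a connected undirected graph observes $S_v\sim\mathcal N(\theta,1)$. The signals are independent given $\theta$, the prior is flat, and the graph is common knowledge. At round $t$, an agent knows its signal and its neighbors' posterior means from all earlier rounds. We write $\operatorname{Var}_v(t)$ for its posterior variance and $B(v,t)$ for the ball of radius $t$ around it.

Let $e_v$ be the coordinate vectors of $\mathbb R^n$. Define

$$V_v(t)=\operatorname{span}\big(e_v,\ m_u(s):u\sim v,\ s<t\big),\qquad m_v(t)=P_v(t)\mathbf 1,$$

where $P_v(t)$ is the orthogonal projection on $V_v(t)$. All vectors of $V_v(t)$ are supported in $B(v,t)$.

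**Proposition 1** ([2])**.** *The posterior mean of $v$ is $\langle m_v(t),S\rangle/\|m_v(t)\|^2$, and $\operatorname{Var}_v(t)=1/\|m_v(t)\|^2$.*

*Proof.* By induction, the observations of $v$ are equivalent to $P_v(t)S$. The likelihood is therefore proportional to $\exp(-\|P_v(t)S-\theta m_v(t)\|^2/2)$. ∎

### B. Convergence time

**Theorem 1** ([2])**.** *After $2nD$ rounds, $m_v(t)=\mathbf 1$ for all $v$.*

*Proof.* If $u=v$ or $u\sim v$, then

$$\|m_v(t+1)\|^2=\|m_u(t)\|^2+\|m_v(t+1)-m_u(t)\|^2.$$

Hence, if $m_v$ is constant on $[t,t+2D]$, every $m_u(t+D)$ equals it. The $u$-th coordinate of $m_u$ is 1, so this common vector is $\mathbf 1$. Finally, $m_v$ changes at most $n-1$ times, since each change increases $\dim V_v$. ∎

It is conjectured in [2] that exact convergence takes $O(n)$ rounds. Our subject is the accuracy reached long before exact convergence, and we do not address that conjecture.

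Learning on trees with discrete actions is analyzed in [4]. The loss caused by overlapping information is quantified in [5] for agents who act only once.

We borrow three ideas. The recursion (2) below is the one used for trees in [2]. Counting long paths by their moments is a standard tool for sparse random graphs [6], [7]. Bounding a spectral radius by orienting edges comes from [8].

## III. Generic error bound

Let the degrees $d_v$ be at most $\Delta$, where $\Delta\ge3$. Throughout, $C$ denotes constants that depend only on $\Delta$. Set

$$\lambda=2.01\sqrt{\Delta-1},\qquad y=\sqrt{5.9(\Delta-1)},\qquad\text{so that}\quad \frac\lambda y+\frac{\Delta-1}{y^2}\le0.997 .$$

For vectors or numbers $a_v$ indexed by the nodes, write $[\![a]\!]=(n^{-1}\sum_v\|a_v\|^2)^{1/2}$.

Paths are self-avoiding. The *count vector* of a set of paths records how many of them end at each node. For $u\sim v$, we use the following count vectors:

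- $w_v(t)$ counts the paths from $v$ of length at most $t$. The sum of its entries is $N_v(t)$.
- $c_{vu}(s)$ counts the paths from $u$ of length exactly $s$ that avoid $v$.
- $q_{uv}(s)$ counts the paths from $u$ of length at most $s$ that visit $v$, but not at their first step.

Sort the paths from $u$ by how they meet $v$, and the paths from $v$ by how they meet $u$. For $s\ge1$ this gives

$$w_u(s)-w_v(s-1)=c_{vu}(s)+c_{vu}(s-1)+q_{uv}(s)-q_{vu}(s-1).\tag{1}$$

Let $Q_v(s)=\sum_{u\sim v}(\|q_{uv}(s)\|+\|q_{vu}(s)\|)$. Summing (1) over $u$, we get for $t\ge2$

$$\Big\|\sum_{u\sim v}w_u(t-1)-(d_v-1)w_v(t-2)-w_v(t)\Big\|\le Q_v(t-1).\tag{2}$$

We want to show that $m_v(t)$ is almost parallel to $w_v(t)$. Let $x_v(t)$ be the projection of $w_v(t)$ on the line spanned by $m_v(t)$, and let $f_v(t)=x_v(t)-w_v(t)$. Then $f_v(0)=f_v(1)=0$ and $\|f_v(t)\|\le\|w_v(t)\|$. For $t\ge2$ and $\alpha>0$, define

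$$\xi_v(t)=\sum_{u\sim v}x_u(t-1)-(d_v-1)x_v(t-2)-w_v(t),$$

$$\rho_v(t,\alpha)=\frac{\|P_v(t)(\mathbf 1-\alpha w_v(t))\|}{\alpha}.$$

**Proposition 2.** *Let $\lambda_t$ be the largest spectral radius of a subgraph induced by a ball of radius $t$. Then*

$$\|f_v(t)\|\le\|m_v(t)/\alpha-w_v(t)\|\le\|\xi_v(t)\|+\rho_v(t,\alpha),\tag{3}$$

$$[\![\xi(t)]\!]\le\lambda_t[\![f(t-1)]\!]+(\Delta-1)[\![f(t-2)]\!]+[\![Q(t-1)]\!].\tag{4}$$

*Proof.* Drop the indices. Since $w+\xi\in V_v(t)$, we have

$$m/\alpha-w=P(\mathbf 1-\alpha w)/\alpha+(I-P)\xi,$$

which gives (3).

For (4), substitute $x=w+f$ in $\xi$ and use (2). For a fixed coordinate $i$, the function $u\mapsto f_u(t-1)_i$ is supported in $B(i,t-1)$. The adjacency operator therefore multiplies its norm by at most $\lambda_t$. Summing the squares over $i$ concludes. ∎

The term $\rho$ measures what an agent gains over path counting by using its whole memory. We control it by showing that this memory lies in a space with a nearly explicit basis.

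Fix $1\le\nu\le\Delta-1$ and $1\le h\le t$, and suppose that $B(v,h)$ induces a tree. For $u$ at depth $h$ with parent $u^-$, write $c_u=c_{u^-u}$. Let $\mathcal G(v,h,t)$ be the family consisting of

$$e_z\quad(z\in B(v,h-1)),\qquad \nu^{-s/2}c_u(s)\quad(u\text{ at depth }h,\ 0\le s\le t-h).$$

Let $k$ be its size, and let $\sigma$ be the square root of the least eigenvalue of its Gram matrix. The errors near $v$ are measured by

$$J_v=\sum_{s=0}^{t-h}y^{-s}\Big(\sum_{z\in B(v,h)}\|f_z(s)\|^2+Q_z(s)^2\Big)^{1/2}.$$

**Proposition 3.** *Suppose $\sigma>0$. For any vector $\varphi$, with restriction $\varphi_B$ to $B(v,t)$,*

$$\|P_v(t)\varphi\|\le\frac{C\sqrt k}{\sigma}\Big((y/\sqrt\nu)^{t-h}J_v\|\varphi_B\|+\max_{g\in\mathcal G(v,h,t)}|\langle\varphi,g\rangle|\Big).$$

*Proof.* Let $U$ be spanned by the $e_z$ with $z\in B(v,h-1)$, and by the $m_u(s)$ with $u$ at depth $h$ and $s\le t-h$. Then $\dim U\le k$, and $U$ is supported in $B(v,t)$. By induction on $s$, a node $z$ at depth $j<h$ has $V_z(s)\subset U$ for $s\le t-j$. In particular, $V_v(t)\subset U$.

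We now construct approximations of the members of $\mathcal G$ inside $U$. At depth $h$, set $\hat x_u=x_u$. At smaller depths, set $\hat x_z(s)=w_z(s)$ for $s\le1$, and

$$\hat x_z(s)=\sum_{z'\sim z}\hat x_{z'}(s-1)-(d_z-1)\hat x_z(s-2),\qquad 2\le s\le t-h .$$

All these vectors belong to $U$. Let $F(s)^2=\sum_{z\in B(v,h-1)}\|\hat x_z(s)-w_z(s)\|^2$. The tree has spectral radius at most $\lambda$, so (2) gives

$$F(s)\le\lambda F(s-1)+(\Delta-1)F(s-2)+Cy^sJ_v .$$

By the choice of $y$, it follows that $F(s)\le Cy^sJ_v$.

Define $\tilde c_u(0)=e_u$ and $\tilde c_u(s)=x_u(s)-\hat x_{u^-}(s-1)-\tilde c_u(s-1)$. These vectors belong to $U$, and (1) gives $\|\tilde c_u(s)-c_u(s)\|\le Cy^sJ_v$.

Let $G$ be the matrix with columns $\mathcal G$, and let $\tilde G$ be the same matrix with $\tilde c$ in place of $c$. Then

$$\eta:=\|\tilde G-G\|_F\le C\sqrt k\,(y/\sqrt\nu)^{t-h}J_v .$$

If $\eta\ge\sigma/2$, the claim follows from $\|P_v(t)\varphi\|\le\|\varphi_B\|$. Otherwise $\tilde G$ has least singular value at least $\sigma/2$, so its $k$ columns form a basis of $U$. Thus

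$$\|P_v(t)\varphi\|\le\frac2\sigma\|\tilde G^\top\varphi\|\le\frac2\sigma\big(\eta\|\varphi_B\|+\|G^\top\varphi\|\big).\qquad∎$$

## IV. Case of random graphs

Fix $\Delta$, and let the graph be uniform among simple graphs with given degrees $3\le d_v\le\Delta$. Define $M=\sum_vd_v$ and

$$\nu=\frac1M\sum_vd_v(d_v-1),\qquad \nu_2=\frac1M\sum_vd_v(d_v-1)(d_v-2),$$

$$\kappa=\frac nM\Big(\nu+\frac{\nu_2}{\nu(\nu-1)}\Big),\qquad \alpha_v(t)=\frac1{1+\kappa N_v(t)/n}.$$

Set $\ell=\log_\nu n$ and $t_*=\lfloor\ell-(\log\ell)^2\rfloor$. We write $a\lesssim b$ for $a\le(\log n)^Cb$, and $a\asymp b$ when this holds in both directions.

We prove the graph properties in the configuration model, where the $M$ half-edges are paired uniformly. The resulting graph is simple with probability bounded away from zero [9]. Properties that hold with high probability therefore transfer to simple graphs.

### A. Small balls

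**Proposition 4.** *With high probability, $\lambda_t\le\lambda$ for all $t\le t_*$.*

*Proof.* Explore the graph from a node, and let $H_s$ be the number of unpaired half-edges at level $s$. While at most $n/\log n$ half-edges have been used, each pairing creates at most $\Delta$ new ones, with conditional mean at most $\nu(1+C/\log n)$. By Azuma's inequality,

$$H_{s+1}\le\nu(1+C/\log n)\max(H_s,\log^4n),$$

except with probability $e^{-\log^2n/C}$. Hence all balls of radius $t_*$ have size $\lesssim\nu^{t_*}$, and so have $o(n)$ nodes.

For $j\le n/C$, the expected number of $j$-node sets spanning more than $1.01j$ edges is at most

$$\binom nj2^{\Delta j}(\Delta j/n)^{1.01j}\le\big(C(j/n)^{0.01}\big)^j.$$

The sum over $j=o(n)$ tends to zero. So no subset of these balls is that dense.

By Hall's theorem, we can then split each edge of such a ball between its endpoints so that each node receives a total share of at most $1.01$. Let $g=\sqrt{\Delta-1}$. If $u$ has share $p$ of the edge $uv$, then

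$$2|z_uz_v|\le p(gz_u^2+z_v^2/g)+(1-p)(z_u^2/g+gz_v^2).$$

After summing over the edges, the coefficient of each $z_u^2$ is at most $1.01g+(\Delta-1)/g=\lambda$. ∎

### B. Path counts

Let $r=\lfloor0.01\log_\Delta n\rfloor$, and expose all pairings at nodes within distance $r-1$ of $v$. With probability $1-O(n^{-0.9})$, they form a tree $T$.

An *exit* is an unpaired half-edge of $T$. An *outer path* starts with an exit and has all its other nodes outside $T$. The *rank* of a connected graph is its number of edges minus its number of nodes, plus one.

**Proposition 5.** *Let $j\le3$. Consider tuples of at most four paths of length at most $2\ell$ whose union is connected, contains $v$, has at most $e$ edges and has rank at least $j$. Their expected number is $\lesssim\nu^en^{-j}$.*

*Conditionally on $T$, the same bound holds for outer paths with prescribed exits, with $T$ contracted to one node.*

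*Proof.* Call $v$, or the contracted tree, the root. A union of rank $j'$ consists of $O(j'+1)$ chains joining the root, the path endpoints and the branching nodes. The shape of the tuple is determined by the lengths and incidences of these chains, and by their order along each path. Since $j'\le8\ell$, there are at most $(C\ell)^{C(j'+1)}$ shapes.

Fix a shape with $e'$ edges, and fix its half-edges at the root. Its expected number of copies is

$$(1+O(n^{-0.9}))\,M^{-e'}\prod_{z\ne\text{root}}\ \sum_i d_i(d_i-1)\cdots(d_i-\deg z+1).\tag{5}$$

The error term accounts for injectivity, for the half-edges already paired, and for the removal of $T$.

The product has $e'-j'$ factors. A node of degree 2 contributes $M\nu$, and each of the $O(j'+1)$ other nodes contributes at most $CM$. So (5) is at most $C^{j'+1}\nu^{e}n^{-j'}$. Summing over shapes and over $j'\ge j$ gives the result. ∎

**Proposition 6.** *With high probability, for all $t\le2\ell$,*

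$$[\![\,w(t)-\mathbf 1_{B(\cdot,t)}]\!]^2\lesssim\frac{\nu^{2t}}n,\qquad [\![Q(t)]\!]^2\lesssim\frac{\nu^t}n\Big(1+\frac{\nu^t}n\Big),$$

$$\frac1n\sum_v\|w_v(t)\|^4\lesssim\nu^{2t}\Big(1+\frac{\nu^t}n\Big)^2 .$$

*Proof.* By Markov's inequality, it suffices to bound the expectations for a fixed $v$. We use Proposition 5.

The first quantity is at most the number of ordered pairs of distinct paths from $v$ with the same endpoint. Such a pair has rank at least 1.

For the second, take two paths counted by $q_{uv}$ with the same endpoint, and add the edge $uv$. The rank is 1 if the paths coincide, and at least 2 otherwise. The same applies to $q_{vu}$.

The third counts two pairs of paths, each pair with a common endpoint. A union of rank 0 has at most $2t$ edges. In rank 1, two distinct paths with the same endpoints differ only on the unique cycle and together cover it, so the union has at most $3t$ edges. In higher rank it has at most $4t$ edges. ∎

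**Proposition 7.** *There are $\gamma,a_0>0$, depending only on $\Delta$, such that with high probability all but $n^{1-\gamma}$ nodes $v$ have the following properties. For $1\le h\le2a_0\ell$ and $h\le t\le(1+a_0)\ell$, the ball $B(v,h)$ induces a tree, and:*

1. *$N_v(t)\asymp\nu^t$ and $\|w_v(t)\|^2=(1+O(n^{-\gamma}))N_v(t)/\alpha_v(t)$.*
2. *The family $\mathcal G(v,h,t)$ has $\sigma\gtrsim1$.*
3. *$|\langle\mathbf 1-\alpha_v(t)w_v(t),g\rangle|\le n^{-\gamma}\nu^{t/2}$ for all $g\in\mathcal G(v,h,t)$.*

*If the graph is $d$-regular, then also $N_v(t)=(1+O(n^{-\gamma}))\frac{d(d-1)^t-2}{d-2}$.*

We call these nodes *typical*.

*Proof.* Take $a_0\le0.1$ small enough that $2a_0\ell\le r/2$.

*The tree.* Up to probability $O(n^{-0.9})$, the offspring numbers of the non-root nodes of $T$ are independent, lie in $[2,\Delta-1]$, and have mean $\nu$. After $O(\log\log n)$ generations, a subtree has at least $\log^4n$ nodes per generation. By Hoeffding's inequality, each later generation grows by a factor $\nu(1\pm1/\log n)$, except with probability $e^{-\log^2n/C}$.

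So every node has $\asymp\nu^s$ descendants $s$ levels below it, as long as that level lies in $T$. The set $Z_u$ of exits below a node $u$ of depth $h$ satisfies $|Z_u|\asymp\nu^{r-h}$. Also $|Z_u|\ge n^{\gamma_0}$, where $\gamma_0=1/(200\log_2\Delta)$. We condition on such a tree.

*Single paths.* Let $Y$ be the number of outer paths of length $p$ with exit in $Z_u$. By (5),

$$\mathbb EY=(1+O(n^{-0.9}))|Z_u|\nu^{p-1}.$$

In $\mathbb EY^2$, pairs that are disjoint outside $T$ contribute at most $(1+O(n^{-0.9}))(\mathbb EY)^2$. Pairs with the same exit contribute $\lesssim|Z_u|\nu^{2p}$. The other pairs have rank at least 1 and contribute $\lesssim|Z_u|^2\nu^{2p}/n$. By Chebyshev's inequality, $Y=(1\pm n^{-\gamma_0/4})\mathbb EY$, except with probability $\lesssim n^{-\gamma_0/2}$.

*Pairs of paths.* Let $X$ count the ordered pairs of distinct outer paths with a common endpoint, with lengths $p,p'\le(1+a_0)\ell$ and exits in $Z_u,Z_{u'}$. Set

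$$\Lambda=|Z_u||Z_{u'}|\nu^{p+p'-2}/n .$$

Proposition 5 gives $\mathbb EX\lesssim\Lambda$. If $\Lambda\le n^{0.9}$, then both $X$ and $\kappa\Lambda$ are at most $n^{-0.04}\sqrt{n\Lambda}$, except with probability $\lesssim n^{-0.01}$.

Suppose instead that $\Lambda>n^{0.9}$, which forces $p,p'\ge0.7\ell$. Pairs with equal exits or with rank at least 2 contribute $\lesssim n^{-\gamma_0}\Lambda$ in expectation. In each remaining pair, the two paths are disjoint outside $T$ until they meet, and then share their last $i\ge0$ edges. Let $X_0$ count these pairs. By (5),

$$\mathbb EX_0=(1+O(n^{-\gamma_0}))\,\Lambda\,\frac nM\Big(\nu+\nu_2\sum_{i\ge1}\nu^{-i-1}\Big)=(1+O(n^{-\gamma_0}))\kappa\Lambda .$$

For $\mathbb EX_0^2$, consider two such pairs. There are four cases.

- They are disjoint outside $T$. By (5), this contributes at most $(1+O(n^{-\gamma_0}))(\kappa\Lambda)^2$.
- Their union has rank 1. They then share their cycle, and hence the value of $i$, so the union has at most $p+p'$ edges. This contributes $\lesssim\Lambda$.
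- Their union has rank at least 2 and uses at most three exits. This contributes $\lesssim n^{-\gamma_0}\Lambda^2$.
- They use four exits and meet outside $T$. The rank is then at least 3, and this contributes $\lesssim\Lambda^2/n$.

Hence $X=(1+O(n^{-\gamma_0/4}))\kappa\Lambda$, except with probability $\lesssim n^{-\gamma_0/2}$.

*Returning paths.* Consider a path of length at most $s$ that starts in $T$, takes an exit and later visits $T$. Add the tree paths from $v$ to its start and to its first point of return. The union has rank at least 1 and at most $s+2r$ edges.

By Proposition 5, except with probability $\lesssim n^{-0.08}$, there are at most $n^{-0.9}\nu^s$ such paths for every $s\le1.1\ell$. Deleting them changes any count vector of paths of length at most $s$ by at most $n^{-0.35}\nu^{s/2}$, in both the $\ell^1$ and the $\ell^2$ norm.

*Conclusion.* Delete the returning paths. Let $b_1,\dots,b_k$ be the resulting vectors $e_z$ and $c_u(s)$, without normalization, and let $n_i$ be the sum of the entries of $b_i$. Then $w_v(t)$ becomes $\sum_ib_i$, and $n_i\asymp\nu^s$ when $b_i$ comes from $c_u(s)$.

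For small $a_0$, the estimates above give

$$\langle b_i,b_j\rangle=n_i\mathbb 1_{i=j}+\frac{\kappa n_in_j}n+O\big(n^{-\gamma_0/5}\sqrt{n_in_j}\big).\tag{6}$$

If $b_i$ is supported in $T$, the inner product is exactly $n_i\mathbb 1_{i=j}$, and the second term is absorbed by the error.

We have $k\lesssim\Delta^h\le n^{Ca_0}$. For small $a_0$, a union bound therefore gives (6) for all $i,j,h,t$, except with probability $n^{-\gamma_0/4}$.

The second term of (6) is positive semidefinite, which gives property 2. Summing (6) over $j$ and writing $N=\sum_jn_j$, we get

$$\Big\langle b_i,\sum_jb_j\Big\rangle=n_i\Big(1+\frac{\kappa N}n\Big)+O\big(n^{-\gamma_0/5}\sqrt{kNn_i}\big).$$

This gives property 3, and summing over $i$ gives property 1, with $\gamma=\gamma_0/10$. Restoring the returning paths does not affect these bounds. The formula for regular graphs follows from the estimate of $Y$. Markov's inequality bounds the number of atypical nodes. ∎

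### C. The learning curve

**Theorem 2.** *Assume $\nu^2\ge6(\Delta-1)$. There are constants $c\ge2a>0$, depending only on $\Delta$, such that the following holds with high probability. For all but $n^{1-c}$ nodes $v$ and for all $t\le(1+a)\ell$,*

$$\|m_v(t)-\alpha_v(t)w_v(t)\|\le n^{-c}\|\alpha_v(t)w_v(t)\|,$$

$$\operatorname{Var}_v(t)=(1+O(n^{-c}))\Big(\frac1{N_v(t)}+\frac\kappa n\Big).$$

*Proof.* We work on the events of Propositions 4, 6 and 7. The assumption gives $\sqrt\nu<y\le\sqrt{5.9/6}\,\nu$. Set

$$t_0=\lceil(1-\gamma/2)\ell\rceil,\qquad K_0=(\nu/y)^{t_0}/\sqrt n .$$

There is a constant $0<\beta\le\gamma/4$, depending only on $\Delta$, such that

$$K_0(y/\sqrt\nu)^{t_0}\ge n^{-\gamma/4},\qquad K_0(y/\sqrt\nu)^{\ell}=(y/\nu)^{\ell-t_0}\le n^{-\beta}.\tag{7}$$

For $t\le t_0$, let $R_v(t)=\rho_v(t,1)$. For $t>t_0$, let $R_v(t)=\rho_v(t,\alpha_v(t))$ if $v$ is typical, and $R_v(t)=\|w_v(t)\|$ otherwise. In every case,

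$$\|f_v(t)\|\le\|\xi_v(t)\|+R_v(t).\tag{8}$$

*Bounds on $R$.* For $t\le t_0$, we have $R_v(t)\le\|\mathbf 1_{B(v,t)}-w_v(t)\|$. Proposition 6 then gives

$$[\![R(t)]\!]\lesssim\nu^t/\sqrt n\le K_0y^t.\tag{9}$$

Now let $t>t_0$, let $v$ be typical, and set $\varphi=\mathbf 1-\alpha w$, dropping indices. Since $|B(v,t)|\le N$, Proposition 7 gives

$$\|\varphi_B\|^2\le N-2\alpha N+\alpha^2\|w\|^2\lesssim\nu^t\big(\nu^t/n+n^{-\gamma}\big).$$

Suppose that $[\![f(s)]\!]\le Ky^s$ for all $s\le t-h$, where $K\ge K_0$ and $t-h\le t_*$. For these $s$, Proposition 6 gives $[\![Q(s)]\!]\lesssim K_0y^s$. Each node lies in at most $C\Delta^h$ balls of radius $h$, so $[\![J]\!]\lesssim\Delta^{h/2}K$.

Apply Proposition 3 to the typical nodes. For the other nodes, use the Cauchy–Schwarz inequality and the fourth moment in Proposition 6. We obtain

$$[\![R(t)]\!]\lesssim\Delta^h\Big(1+\frac{\nu^t}n\Big)\nu^{t/2}\Big[K\Big(\frac y{\sqrt\nu}\Big)^{t-h}\Big(\frac{\nu^t}n+n^{-\gamma}\Big)^{1/2}+n^{-\gamma/4}\Big].\tag{10}$$

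The logarithmic factor does not depend on $K$.

*Rounds up to $t_*$.* Suppose that $[\![f(s)]\!]\le Ky^s$ for all $s<t$, where $t\le t_*$. We use (9) if $t\le t_0$, and (10) with $h=1$ otherwise. Here $\nu^t/n$ is smaller than every power of $1/\log n$. Together with (4), (7) and Proposition 4, this gives

$$[\![\xi(t)]\!]+[\![R(t)]\!]\le(0.997+o(1))Ky^t+(\log n)^CK_0y^t .$$

Take $K=1000(\log n)^CK_0$. The right side is then at most $Ky^t$, and (8) closes the induction. By (7),

$$[\![\xi(t)]\!]+[\![R(t)]\!]\lesssim n^{-\beta}\nu^{t/2}\qquad(t\le t_*).$$

*Rounds after $t_*$.* Let $t_*<t\le(1+a)\ell$, with $a\le a_0$. We use (10) with $h=t-t_*\le2a\ell$, which involves only the errors up to round $t_*$. It gives

$$[\![R(t)]\!]\lesssim n^{1/2-\beta+Ca}.$$

By Proposition 6, $[\![Q(t)]\!]$ satisfies the same bound. Since $\lambda_t\le\Delta$, iterating (4) and (8) costs a further factor of at most $(3\Delta)^{2a\ell}\le n^{Ca}$. For small $a$, we therefore have

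$$[\![\xi(t)]\!]+[\![R(t)]\!]\le n^{-\beta/2}\nu^{t/2}\qquad(2\le t\le(1+a)\ell).$$

*Conclusion.* By Markov's inequality, all but $\lesssim n^{1-\beta/2}$ nodes are typical and satisfy

$$\|\xi_v(t)\|+R_v(t)\le n^{-\beta/4}\nu^{t/2}$$

at all these rounds. For such a node, $\|w_v(t)\|\gtrsim\nu^{t/2}$, and $1-\alpha_v(t)\lesssim n^{-\gamma/2}$ when $t\le t_0$. Also, $m_v(t)=w_v(t)$ for $t\le1$. The first claim now follows from (3), with $c=\beta/5$. We decrease $a$ if needed so that $2a\le c$.

By Proposition 7, $\|m_v(t)\|^2=(1+O(n^{-c}))\alpha_v(t)N_v(t)$. Proposition 1 gives the second claim. ∎

The first claim says that a rational agent weights each signal, up to a vanishing error, by the number of paths along which it arrives. Knowing the graph and remembering every message does not let the agent remove this multiple counting.

For the degrees considered here, $D=(1+o(1))\ell$ with high probability [10]. The theorem thus covers a constant factor more than the diameter.

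## V. Special case of regular graphs

For a $d$-regular graph, $\nu=d-1$ and $\kappa=1$. The assumption of Theorem 2 becomes $d\ge7$.

**Corollary 1.** *Fix $d\ge7$. With high probability, for all but $o(n)$ nodes and all $\varepsilon\in[n^{-a/2},1]$, the first round at which $\operatorname{Var}_v(t)\le(1+\varepsilon)/n$ is*

$$\log_{d-1}(n/\varepsilon)+O(1).$$

*Proof.* Theorem 2 and Proposition 7 give

$$n\operatorname{Var}_v(t)=(1+O(n^{-c}))\Big(1+\frac{(d-2)n}{d(d-1)^t-2}\Big),$$

and $n^{-c}=o(\varepsilon)$. ∎

An unbiased estimator with variance at most $2/n$ must use at least $n/2$ signals. Under any protocol, collecting them takes $\log_{d-1}n-O(1)$ rounds. For fixed $\varepsilon$, Bayesian agents are therefore optimal up to an additive constant. The long convergence times observed in [2] are spent removing a relative excess variance that is polynomially small in $n$.

## VI. Case of irregular graphs

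Let $\mu$ and $s^2$ be the mean and variance of the degrees. Let $s_*^2$ be the variance of the degree of a node chosen with probability proportional to its degree. Since $\nu+1=\mu+s^2/\mu$ and $\nu_2=\nu(\nu-1)+s_*^2$,

$$\kappa=1+\frac{s^2}{\mu^2}+\frac{s_*^2}{\mu\nu(\nu-1)}.\tag{11}$$

**Corollary 2.** *Assume $\nu^2\ge6(\Delta-1)$. With high probability, for all but $o(n)$ nodes,*

$$n\operatorname{Var}_v(t)=\kappa+o(1)\qquad\text{for }\ \ell+(\log\ell)^2\le t\le(1+a)\ell .$$

*In particular, almost all agents reach variance $(1+o(1))/n$ within $(1+o(1))D$ rounds if and only if $s^2\to0$.*

*Proof.* In this range, $N_v(t)/n\to\infty$ by Proposition 7, so Theorem 2 gives the formula. The second claim follows from (11), from $D=(1+o(1))\ell$, and from the fact that the variance is nonincreasing in $t$. ∎

For comparison, naive agents who repeatedly average their neighbors' estimates converge to the degree-weighted mean [1], [3]. Its variance is $(1+s^2/\mu^2)/n$. By (11), the level at which rational agents stall is strictly worse than this naive limit.

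The loss can be substantial. If half the nodes have degree 7 and half have degree 14, then $\kappa\approx1.12$. If one node in eleven has degree 30 and the others have degree 3, then $\kappa\approx3.17$. When the half-edges are split equally between degrees 3 and $\Delta$, the assumption holds for large $\Delta$ and $\kappa\sim\Delta/12$.

## VII. Conclusion

We determined the learning curve of Bayesian agents with Gaussian signals on random networks, through a constant factor past the diameter. Their estimates follow path counts. On regular graphs these counts are balanced, and learning is as fast as the network allows. On irregular graphs they favor central nodes, and the variance stays at $\kappa/n$ for $\Omega(\log n)$ further rounds.

Two questions remain. Our proof needs the condition $\nu^2\ge6(\Delta-1)$, so regular graphs of degrees 3 to 6 are not covered. We also do not determine when the plateau on irregular graphs ends.
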